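# Globally convergent online drift estimation for jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent in continuous time (SGDCT) for the drift of a jump-diffusion is known to approach the stationary points of its objective function. We show that a feedback rule for the scalar learning rate makes the same equation converge almost surely to the true parameter, without convexity. Under mixing and growth conditions, this holds in every identifiable model with nonsingular Fisher information. In general, we give a necessary and sufficient condition for the rule to find a global minimum. We also exhibit a regular model in which every deterministic learning rate fails. Finally, we prove central limit theorems with convergence of all moments. When the jumps are filtered, the time average of the estimator is efficient, and the jumps may have infinite variation and heavy tails.

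**Keywords:** SGDCT, online estimation, jump-diffusion, global convergence, adaptive learning rate, asymptotic efficiency.

## 1. Introduction

A recursive estimator that follows a gradient can settle at a wrong value of the parameter, however long the system is observed. In this paper, we show that the learning rate alone can prevent this. The observed process takes values in $\mathbb R^n$ and solves

$$dX_t=b(X_t,\theta^*)\,dt+\sigma(X_t)\,dB_t+\int_E\xi(X_{t-},z)\,\tilde\mu(dt,dz)+\int_{E^c}\xi(X_{t-},z)\,\mu(dt,dz).\tag{1.1}$$

The parameter $\theta^*\in\mathbb R^d$ is unknown. The Brownian motion $B$ is independent of the Poisson measure $\mu$, which has Lévy measure $\nu$ on $\mathbb R^r$ and compensated version $\tilde\mu$. The set $E$ satisfies $\nu(E^c)<\infty$.

Let $a=\sigma\sigma^\top$ and $H(x,\theta)=\nabla_\theta b(x,\theta)^\top a(x)^{-1}$. The SGDCT estimator with learning rate $\beta$ is

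$$d\theta_t=\beta_t\,H(X_{t-},\theta_{t-})\,\big(dY_t-b(X_t,\theta_t)\,dt\big).\tag{1.2}$$

For *raw data*, $E=\mathbb R^r$ and $Y=X$. For *filtered data*, $Y$ is $X$ minus the two jump integrals, which are determined by the observed path because $\xi$ and $\nu$ are known. With $\pi$ the invariant law of $X$, the objective function is

$$\bar g(\theta)=\int g(x,\theta)\,\pi(dx),\qquad g(x,\theta)=\tfrac12\big|a(x)^{-1/2}\big(b(x,\theta)-b(x,\theta^*)\big)\big|^2 .$$

Bhudisaksang and Cartea (2021, Theorem 2.20) prove that $|\nabla\bar g(\theta_t)|\to0$ almost surely, for deterministic learning rates and a finite Lévy measure with all moments. This leaves $\theta_t$ free to converge to a spurious local minimum.

Our approach keeps equation (1.2) and uses the rate $\alpha_t=\alpha_0(1+t)^{-\gamma}$ most of the time. At fixed dates, we test whether the residual $dY-b\,dt$ is centred. If the test fails, the rate is briefly replaced by a random step function, which we call a burst. The estimator is never restarted and no noise term is added to (1.2). We obtain three results.

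1. **Global convergence.** If $\theta^*$ is identifiable and the Fisher information is nonsingular everywhere, then $\theta_t\to\theta^*$ almost surely from every initial state, after finitely many bursts (Corollary 2.15). More generally, under a Łojasiewicz inequality, $\bar g(\theta_t)\to0$ almost surely from every initial state if and only if, from every initial state, *some* learning rate can make $\bar g$ small with positive probability (Theorem 2.14).
2. **Efficiency.** The estimator and its time average are asymptotically normal. For filtered data, the covariance of the average is the inverse Fisher information (Theorem 2.16).
3. **Necessity of feedback.** There is a model covered by the first result in which no deterministic learning rate gives almost sure convergence to $\theta^*$ (Proposition 3.1).

SGDCT was introduced for diffusions by Sirignano and Spiliopoulos (2017). Sirignano and Spiliopoulos (2020) prove a central limit theorem for strongly convex objectives and a class of non-convex ones. Bourguin et al. (2026) make it quantitative under strong convexity. To our knowledge, the first result above is new even for diffusions. The second provides a central limit theorem with jumps and a comparison of raw and filtered data, two points that Bhudisaksang and Cartea leave open.

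Global convergence is known for other algorithms. These use added noise (Gelfand and Mitter, 1991), the noise of random finite differences (Maryak and Chin, 2001), or restarts (Fang and Chen, 2000). Engquist et al. (2022) and Huynh and Engquist (2026) tune added noise with exact values of the objective, which are not available here. Our proof shares their division into exploration and capture. The closest statistical result is by Gerber and Heine (2018). For independent data and a possibly misspecified multimodal likelihood, they obtain the almost sure rate $t^{-1/2}(\log t)^{(1+\epsilon)/2}$ with at least $2^d$ particles. We require a correctly specified model, but we use one trajectory, allow dependent data, and attain the efficient variance.

Several ingredients have precedents. Occasional increases of the step size appear in Loshchilov and Hutter (2017) and Daneshmand et al. (2018). Gan and Jiang (1999) use a specification test to recognise a global maximum. Our test functions are those of Bierens (1990), and averaging follows Polyak and Juditsky (1992).

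Section 2 contains the conditions, the learning rate and the theorems. Section 3 treats two examples, and Section 4 concludes. Standard estimates are proved in the Appendix.

## 2. Online recursive estimator with feedback

For both types of data, $dY=b(X,\theta^*)\,dt+dN$, so that

$$d\theta_t=-\beta_t\nabla_\theta g(X_t,\theta_t)\,dt+\beta_tH(X_{t-},\theta_{t-})\,dN_t,\qquad dN_t=\sigma(X_t)\,dB_t+\int\zeta(X_{t-},z)\,\tilde\mu(dt,dz).\tag{2.1}$$

Here $\zeta=\xi$ for raw data and $\zeta=0$ for filtered data. A *learning rate* is any nonnegative, predictable, locally bounded process. The filtration $(\mathcal F_t)$ may contain randomness independent of $(B,\mu)$. The Fisher information is $I(\theta)=\int H(x,\theta)\nabla_\theta b(x,\theta)\,\pi(dx)$.

We write $\rho(\theta)=(1+|\theta|^2)^{1/2}$, and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, where $p\ge2$ is arbitrary. Positive constants $c,C$ may depend on $p$, the model, the tuning of the algorithm and the initial state, but not on time. A sequence is *negligible* if it is $O(k^{-p})$ for every $p$.

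### 2.1. Conditions and learning rate

Conditions 2.1 to 2.4 are assumed throughout.

**Condition 2.1. Regularity.** The matrix $a(x)$ is positive definite. The functions $\sigma$, $b$, $\nabla_\theta b$ are locally Lipschitz, and $b$ is $C^2$ in $\theta$. The function $\xi$ is continuous in $x$, the map $x\mapsto\xi(x,\cdot)\in L^2(E,\nu)$ is locally Lipschitz, and $X$ does not explode.

**Condition 2.2. Mixing.** The transition kernel $P_t$ of $X$ has an invariant law $\pi$. There is a measurable $V\ge1$ such that, for all $x,t,p$,

$$\|P_t(x,\cdot)-\pi\|_{TV}\le V(x)(1+t)^{-4},\qquad \sup_{s\ge0}\mathbb E_x\,V(X_s)^p<\infty .$$

**Condition 2.3. Growth.** The norms of $\sigma$, $H$, $\nabla_\theta b$ and $\nabla^2_\theta g$ are at most $V(x)$ for all $(x,\theta)$. Also, $\int|\zeta(x,z)|^p\nu(dz)\le C_pV(x)^p$ for all $p\ge2$.

**Condition 2.4. Stability.** There are $c_0,C_0>0$ such that

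$$\langle\nabla_\theta g(x,\theta),\theta\rangle\ge-V(x)(1+|\theta|),\qquad\langle\nabla\bar g(\theta),\theta\rangle\ge c_0|\theta|^2-C_0 .$$

These conditions hold with a polynomial $V$ in the setting of Bhudisaksang and Cartea (2021), where $b\in C^2$ and $a$ is uniformly elliptic; see their Conditions 2.1–2.6 and Lemma 2.8. Here $\nu$ need not be finite.

By Condition 2.2, every power of $V$ is $\pi$-integrable. Hence $\bar g\in C^2$ and $|\nabla^2\bar g|\le\Lambda:=\int V\,d\pi$. Condition 2.4, integrated along rays, then gives

$$\rho^2\le C(1+\bar g),\qquad \bar g\le C\rho^2,\qquad|\nabla\bar g|^2\ge c\,\bar g-C .\tag{2.2}$$

The next condition is used only where stated.

**Condition 2.5. Łojasiewicz inequality.** There are $\epsilon_0,c_1>0$ and $\ell\ge1$ such that $|\nabla\bar g|^2\ge c_1\bar g^{\,\ell}$ on $\{\bar g\le\epsilon_0\}$.

The zero set of $\bar g$ is compact, and $\nabla^2\bar g(\theta)=I(\theta)$ on it. So Condition 2.5 holds with $\ell=1$ if $I(\theta)$ is nonsingular at each zero. It also holds if $\bar g$ is real-analytic (Łojasiewicz, 1965). See Tadić (2009) for its use in stochastic approximation.

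**Definition 2.6.** The model is *accessible* if, for every initial state $(X_0,\theta_0)\in\mathbb R^{n+d}$ and every $\epsilon>0$, there are a learning rate and a time $t>0$ such that $\mathbb P(\bar g(\theta_t)<\epsilon)>0$. This learning rate may depend on $\theta^*$.

We now construct a single rule that does not depend on $\theta^*$.

*Base rate and test dates.* Fix $\alpha_0>0$, $\gamma\in(3/4,1)$ and an integer $q\ge1/(1-\gamma)$, so $q\ge5$. Set

$$\alpha_t=\alpha_0(1+t)^{-\gamma},\qquad j_k=k^q,\qquad t_k=j_k^2 .$$

*Test.* Draw independent standard Gaussian vectors $w_i=(v_i,\omega_i)\in\mathbb R^n\times\mathbb R^n$, $0\le i\le d$. Let $\Phi(x)$ be the bounded matrix function with rows $e^{\langle\omega_i,\tanh x\rangle}v_i^\top$, where $\tanh$ acts on each coordinate. For $k\ge2$, let

$$R_k=\frac1{2j_k-1}\int_{(j_k-1)^2}^{t_k}\Phi(X_{s-})\big(dY_s-b(X_s,\theta_s)\,ds\big).$$

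All probabilities below are conditional on $\Phi$.

*Bursts.* A *burst* is a left-continuous step function $\psi$ on an interval $(0,L]$, with rational $L$, finitely many rational breakpoints, and positive rational values. Let $Q$ be any law that gives positive mass to each of these countably many functions. Draw independent bursts $\psi_k$ from $Q$, with lengths $L_k$, independently of everything else. Set $s_k=t_k+L_k$ if

$$|R_k|>1/\log k\qquad\text{and}\qquad\max(L_k,\sup\psi_k)\le k,$$

and set $s_k=t_k$ otherwise. The *feedback rate* is

$$\beta_t=\begin{cases}\psi_k(t-t_k),&t_k<t\le s_k,\quad k\ge2,\\ \alpha_t,&\text{otherwise.}\end{cases}\tag{2.3}$$

The rule evaluates $b$ only at $(X_t,\theta_t)$, as (1.2) already does. The statistic $R_k$ estimates $m(\theta_{t_k})$, where

$$m(\theta)=\int\Phi(x)\big(b(x,\theta^*)-b(x,\theta)\big)\,\pi(dx).$$

The function $m$ is Lipschitz, and $|m|^2\le C\bar g$ by the Cauchy–Schwarz inequality.

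### 2.2. Bounds for the deviation term

We compare (1.2) with deterministic gradient descent by freezing $\theta$ on short blocks. This avoids the non-local Poisson equation.

**Lemma 2.7. Moment bounds.** *Let $u'\ge u+1$.*

*(i) For a predictable matrix process $U$,*

$$\Big\|\sup_{u\le t\le u'}\Big|\int_u^tU\,dN\Big|\Big\|_p\le C\Big(\int_u^{u'}\|U_s\|_{2p}^2\,ds\Big)^{1/2}+C\Big(\int_u^{u'}\|U_s\|_{2p}^p\,ds\Big)^{1/p}.$$

*(ii) Equation (1.2) has a global solution for every learning rate. If $\beta$ is at most a constant $\bar\beta$ on $(u,u']$, then*

$$\Big\|\sup_{u\le t\le u'}\rho(\theta_t)-\rho(\theta_u)\Big\|_p\le C(\bar\beta+\bar\beta^2)(u'-u).$$

*(iii) Let $|f(x,\theta)|\le V(x)^4$ and $\int f(x,\theta)\pi(dx)=0$ for all $\theta$. If $\vartheta$ is $\mathcal F_u$-measurable and $\varphi$ is deterministic with $|\varphi|\le1$, then*

$$\Big\|\int_u^{u'}\varphi_s\,f(X_s,\vartheta)\,ds\Big\|_p\le C(u'-u)^{1/2}.$$

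The proof is in Appendix A.1. The feedback rate satisfies $\beta_t\le C(1+t)$, so (ii) gives

$$\big\|\sup\nolimits_{s\le t}|\theta_s|\big\|_p\le Ct^3,\qquad t\ge1.\tag{2.4}$$

**Proposition 2.8. Deviation on a block.** *Let $j\ge1$, $u\in[j^2,j^2+j]$, $u'=(j+1)^2$ and $h=\int_u^{u'}\alpha_s\,ds$. Let $\theta$ solve (1.2) on $[u,u']$ with $\beta=\alpha$, from any $\mathcal F_u$-measurable value. Define $\Delta$ by*

$$\rho(\theta_u)\,\Delta=\sup_{u\le t\le u'}|\theta_t-\theta_u|+\Big|\frac{\theta_{u'}-\theta_u}{h}+\nabla\bar g(\theta_u)\Big|+\Big|\frac{1}{u'-u}\int_u^{u'}\Phi(X_{s-})\big(dY_s-b(X_s,\theta_s)ds\big)-m(\theta_u)\Big|.$$

*Then $\|\Delta\|_p\le Cj^{-1/2}$.*

*Proof.* We have $u'-u\asymp j$, $h\asymp j^{1-2\gamma}\le j^{-1/2}$, and $\alpha_s/h\le C/j$ on the block. Lemma 2.7(ii) bounds $\sup_t\rho(\theta_t)/\rho(\theta_u)$ in every $L^p$. Since $\nabla_\theta g(x,\theta^*)=0$, we have $|\nabla_\theta g|\le CV\rho$. By (2.1) and Lemma 2.7(i), the first term of $\Delta$ is therefore $O(j^{1-2\gamma})$ in every $L^p$.

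The vector in the second term equals

$$\int_u^{u'}\frac{\alpha_s}{h}\big[\nabla\bar g(\theta_u)-\nabla_\theta g(X_s,\theta_u)\big]ds+\int_u^{u'}\frac{\alpha_s}{h}\big[\nabla_\theta g(X_s,\theta_u)-\nabla_\theta g(X_s,\theta_s)\big]ds+\int_u^{u'}\frac{\alpha_s}{h}H\,dN .$$

After division by $\rho(\theta_u)$, each integral is $O(j^{-1/2})$ in $L^p$. For the first, use Lemma 2.7(iii). For the second, use $|\nabla_\theta^2g|\le V$ and the preceding paragraph. For the third, use Lemma 2.7(i).

The last term of $\Delta$ splits in the same way. The weight is now $1/(u'-u)$, and $\Phi(x)(b(x,\theta^*)-b(x,\theta))$ and $\Phi$ replace $-\nabla_\theta g$ and $H$. ∎

Now let $\beta$ be the feedback rate. For $j_k\le j\le j_{k+1}$, put $u_j=\max(j^2,s_k)$. These points divide $[s_k,t_{k+1}]$ into blocks $[u_j,u_{j+1}]$, with associated quantities $h_j$ and $\Delta_j$. Define

$$G_k=\{\Delta_j\le j^{-1/4}\text{ for }j_k\le j<j_{k+1}\}\cap\{|\theta_{s_k}|\le t_k^4\}\cap\{V(X_{t_k})\le k\}.$$

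Given the sequence of bursts, $s_k$ is $\mathcal F_{t_k}$-measurable and takes at most two values, both in $[j_k^2,j_k^2+j_k]$. Proposition 2.8 applies to each value. Markov's inequality, (2.4) and Condition 2.2 then show that

$$\mathbb P(G_k^c)\ \text{is negligible}.\tag{2.5}$$

**Lemma 2.9. Descent between tests.** *There are deterministic $C_1$, $k_0$ and $\delta_k\to0$ such that the following hold on $G_k$ for $k\ge k_0$.*

*(i) $\bar g(\theta_{t_{k+1}})\le C_1$ and $|R_{k+1}-m(\theta_{t_{k+1}})|\le1/k$.*

*(ii) $1+\bar g(\theta_{t_{k+1}})\le(1+\delta_k)(1+\bar g(\theta_{s_k}))$.*

*(iii) If Condition 2.5 holds and $\bar g(\theta_{s_k})\le\epsilon_0/2$, then, with $\kappa_k=k^{-1/(2\ell)}$,*

$$\bar g(\theta_{t_{k+1}})\le2\kappa_k,\qquad\sup_{s_k\le t\le t_{k+1}}\bar g(\theta_t)\le\bar g(\theta_{s_k})+3\kappa_k .$$

*Proof.* Let $y_j=\bar g(\theta_{u_j})$. On $G_k$,

$$\theta_{u_{j+1}}=\theta_{u_j}-h_j\big(\nabla\bar g(\theta_{u_j})+\varepsilon_j\big),\qquad|\varepsilon_j|\le j^{-1/4}\rho(\theta_{u_j}).$$

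For large $k$ we have $\Lambda h_j\le1$. Taylor's formula and (2.2) give

$$y_{j+1}\le y_j-\tfrac12h_j|\nabla\bar g(\theta_{u_j})|^2+Ch_jj^{-1/2}(1+y_j).\tag{2.6}$$

The sum of the $h_j$ over $[s_k,t_{k+1}]$ is at least $ck^{2q(1-\gamma)-1}\ge ck$.

(i) By (2.2) and (2.6), $y_{j+1}\le(1-ch_j)y_j+Ch_j$. Since $y_{j_k}\le Ct_k^8$, the last two values of $y_j$ are at most $C+Ct_k^8e^{-ck}\le C_1$. The bound on $\Delta_j$ for the last block then gives $|R_{k+1}-m(\theta_{t_{k+1}})|\le Ck^{-q/4}\le1/k$.

(ii) By (2.6), $1+y_{j+1}\le(1+Cj^{1/2-2\gamma})(1+y_j)$. The series $\sum j^{1/2-2\gamma}$ converges because $\gamma>3/4$. Hence $1+y_j\le(1+\delta_k)(1+y_{j_k})$ for all $j_k\le j\le j_{k+1}$.

(iii) The last inequality gives $y_j\le\epsilon_0$ for large $k$, so

$$y_{j+1}\le y_j-\tfrac12c_1h_jy_j^\ell+Ch_jk^{-2}.$$

If $y_j\ge\kappa_k$, then $y_{j+1}\le y_j-\frac14c_1h_jk^{-1/2}$. If $y_j<\kappa_k$, then $y_{j+1}\le2\kappa_k$. The first case cannot hold on every block, since the total decrease would be at least $ck^{1/2}>\epsilon_0$. Thus $y_j$ decreases until it falls below $\kappa_k$, and it is at most $2\kappa_k$ afterwards. Inside a block, $|\bar g(\theta_t)-y_j|\le Cj^{-1/4}\le\kappa_k$. ∎

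### 2.3. The residual test and accessibility

First, we show that $d+1$ random test functions detect all wrong parameters simultaneously. The dimension count is in the spirit of Sontag (2002).

**Lemma 2.10.** *For almost every $(w_0,\dots,w_d)$, every zero of $m$ is a zero of $\bar g$.*

*Proof.* For $w=(v,\omega)$, let

$$F(\theta,w)=\int e^{\langle\omega,\tanh x\rangle}\langle v,b(x,\theta^*)-b(x,\theta)\rangle\,\pi(dx),$$

so that $m_i(\theta)=F(\theta,w_i)$. Every derivative $\partial_w^\iota F$ is $C^1$ in $(\theta,w)$, by dominated convergence.

Suppose that $\bar g(\theta)>0$. The image under $\tanh$ of the vector measure $(b(x,\theta^*)-b(x,\theta))\pi(dx)$ is then nonzero and has bounded support. By uniqueness of Laplace transforms, the analytic function $F(\theta,\cdot)$ is not identically zero. If $F(\theta,w)=0$, a nonzero derivative of least order yields a multi-index $\iota$ such that

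$$\partial_w^\iota F(\theta,w)=0,\qquad\nabla_w\partial_w^\iota F(\theta,w)\ne0.\tag{2.7}$$

Fix $\iota_0,\dots,\iota_d$, and consider the points $(\theta,w_0,\dots,w_d)$ at which each $(\theta,w_i)$ satisfies (2.7) with $\iota_i$. The $d+1$ equations have independent gradients, because only the $i$-th involves $w_i$. These points therefore form a $C^1$ manifold of dimension $2n(d+1)-1$. Its projection on the variables $(w_0,\dots,w_d)\in\mathbb R^{2n(d+1)}$ is Lebesgue null. Take the union over the countably many choices of multi-indices. ∎

From now on, $\Phi$ is fixed and has this property. The next lemma shows that a random burst can do, with positive probability, whatever any learning rate can do.

**Lemma 2.11.** *Let the model be accessible, let $K\subset\mathbb R^{n+d}$ be compact, and let $\epsilon>0$. There are $p_0\in(0,1]$ and a finite set of bursts such that, for each initial state in $K$, one burst $\psi$ in this set satisfies*

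$$Q(\{\psi\})\ \mathbb P\big(\bar g(\theta^\psi_L)<\epsilon\big)\ge p_0 .$$

*Here $L$ is the length of $\psi$, and $\theta^\psi$ solves (1.2) with $\beta=\psi$.*

*Proof.* Fix an initial state, and take $\beta$ and $t$ from Definition 2.6. By right-continuity of $\theta$, we may assume that $t=L$ is rational. By stopping, we may assume that $\beta$ is bounded.

The predictable $\sigma$-field on $(0,L]$ is generated by the sets $F\times(s,s']$ with $s,s'$ rational and $F\in\mathcal F_s$. Hence $\beta$ is the limit, in $dt\otimes d\mathbb P$-measure, of uniformly bounded predictable processes $\beta^i$ with the following property: each $\beta^i$ has finitely many possible paths, and all of them are bursts.

By Lemma A.1, the corresponding solution satisfies $\mathbb P(\bar g(\theta^i_L)<\epsilon)>0$ for some $i$. So $\mathbb P(\bar g(\theta_L^i)<\epsilon,\ \beta^i=\psi)>0$ for some burst $\psi$. Pathwise uniqueness, applied on the successive intervals of the time grid of $\beta^i$, gives $\theta^i=\theta^\psi$ almost surely on $\{\beta^i=\psi\}$. Thus $\mathbb P(\bar g(\theta_L^\psi)<\epsilon)>0$.

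This probability is lower semicontinuous in the initial state, again by Lemma A.1. A finite cover of $K$ completes the proof. ∎

Accessibility needs only that the drift be sensitive to the parameter in one direction.

**Proposition 2.12. Criterion for accessibility.** *The model is accessible if*

$$\text{for each }\theta\text{ with }\bar g(\theta)>0\text{ there is }x\text{ with }\nabla_\theta b(x,\theta)(\theta-\theta^*)\ne0.\tag{2.8}$$

*In particular, it is accessible if $I(\theta)$ is nonsingular for all $\theta$. For $d=1$, (2.8) is also necessary.*

*Proof.* For states $z,z'\in\mathbb R^{n+d}$, write $z\leadsto z'$ if the following holds. For every open set $O\ni z'$, some deterministic nonnegative step function on some interval $(0,L]$, used as the learning rate, takes $(X,\theta)$ from $z$ into $O$ at time $L$ with positive probability. The set $\{z':z\leadsto z'\}$ is closed. The relation is transitive, by the Markov property and the lower semicontinuity in Lemma A.1.

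Let $v\in\mathbb R^n$ and $\chi\in\{0,1\}$. We claim that

$$(x,\theta)\leadsto(x+v,\vartheta(1)),\qquad\text{where}\quad\dot\vartheta(s)=\chi\,H(x+sv,\vartheta(s))\,v,\quad\vartheta(0)=\theta,\tag{2.9}$$

whenever $\vartheta$ exists on $[0,1]$. The argument is a short-time form of the support argument of Stroock and Varadhan (1972).

Take $\beta\equiv\chi$ on $(0,L]$. Let $\tau$ be the exit time of $(X,\theta)$ from an open ball that contains the curve $(x+sv,\vartheta(s))_{s\le1}$. By Girsanov's theorem, there is an equivalent probability under which $\mu$ has the same compensator and

$$B_t-L^{-1}\int_0^{t\wedge\tau}\sigma(X_s)^\top a(X_s)^{-1}v\,ds,\qquad t\le L,$$

is a Brownian motion. Up to $\tau$, the equation for $(X,\theta)$ gains the drift $L^{-1}(v,\chi H(X,\theta)v)$. Under the new probability, all its other terms tend to zero in probability, uniformly on $[0,L\wedge\tau]$, as $L\to0$. By Gronwall's lemma, with probability tending to one, $\tau>L$ and $(X_L,\theta_L)$ lies in any given neighbourhood of $(x+v,\vartheta(1))$. Equivalence of the two probabilities proves (2.9).

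Fix an initial state $z$, and let $A=\{\theta:z\leadsto(x,\theta)\text{ for all }x\}$. This set is closed. By (2.9) with $\chi=0$, it contains $\theta_0$, and "for all $x$" may be replaced by "for some $x$".

Let $\theta$ be a point of $A$ nearest to $\theta^*$, and suppose that $\bar g(\theta)>0$. Take $x$ from (2.8) and put $v=\nabla_\theta b(x,\theta)(\theta^*-\theta)$. Then

$$\langle\theta^*-\theta,H(x,\theta)v\rangle=\langle v,a(x)^{-1}v\rangle>0 .$$

Apply (2.9) with $\chi=1$ and the vector $\epsilon v$. It shows that $A$ contains a point $\theta+\epsilon H(x,\theta)v+o(\epsilon)$, which is nearer to $\theta^*$ for small $\epsilon>0$. This is a contradiction. Hence $A$ contains a zero of $\bar g$, and the model is accessible.

If $d=1$ and (2.8) fails at $\theta_0$, then $H(\cdot,\theta_0)\equiv0$. So $\theta_t\equiv\theta_0$ for every learning rate, while $\bar g(\theta_0)>0$. ∎

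### 2.4. Global convergence of jump SGDCT

**Lemma 2.13.** *Let the model be accessible and let $\beta$ be the feedback rate. For every $\epsilon>0$, the probability that $\bar g(\theta_{s_i})\ge\epsilon$ for all $i\in[k,3k]$ is negligible.*

*Proof.* Let $\mathcal G_i$ be generated by $B$ and $\mu$ up to time $t_i$ and by the bursts $\psi_l$ with $l<i$. Then $G_{i-1}\in\mathcal G_i$, and

$$A_i:=\{\bar g(\theta_{s_i})<\epsilon\}\cup G_{i-1}^c\in\mathcal G_{i+1}.$$

Choose a compact set $K_0$ with $\pi(K_0)\ge3/4$. Apply Lemma 2.11 to $K=K_0\times\{\bar g\le C_1\}$, which is compact by (2.2). Let $i$ be large. On $G_{i-1}\cap\{X_{t_i}\in K_0\}$, the state at time $t_i$ lies in $K$, and there are two cases.

If $|R_i|\le1/\log i$, then $s_i=t_i$, and Lemma 2.9(i) gives $|m(\theta_{t_i})|\le1/\log i+1/(i-1)$. By Lemma 2.10, $|m|$ is bounded away from zero on the compact set $\{\epsilon\le\bar g\le C_1\}$. Hence $A_i$ occurs.

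If $|R_i|>1/\log i$, then each of the finitely many bursts of Lemma 2.11 is used when it is drawn, because $i$ is large. The draw $\psi_i$ and the future noise are independent of each other and of $\mathcal G_i$. Hence $\mathbb P(A_i\mid\mathcal G_i)\ge p_0$.

It follows that $\mathbb P(A_i\mid\mathcal G_i)\ge p_0$ on $\{X_{t_i}\in K_0\}\cup G_{i-1}^c$. Given $\mathcal G_{i-1}$, this event has probability one if $V(X_{t_{i-1}})>i-1$. Otherwise, by Condition 2.2, its probability is at least $3/4-i(t_i-t_{i-1})^{-4}\ge1/2$. Thus $\mathbb P(A_i\mid\mathcal G_{i-1})\ge p_0/2$.

The probability that none of $A_k,A_{k+2},\dots,A_{3k}$ occurs is therefore at most $(1-p_0/2)^k$. Together with (2.5), this proves the lemma. ∎

To dispense with Condition 2.5, we also consider the best value tested so far. For $t\ge t_2$, let $\hat\theta_t=\theta_{t_k}$, where $k$ is the first index that minimises $|R_k|+1/k$ subject to $t_k\le t$. It is updated recursively by storing one vector and one score.

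**Theorem 2.14. Global convergence.** *Assume Conditions 2.1 to 2.4. Let $\theta$ solve (1.2), with raw or filtered data and with the feedback rate (2.3). The following are equivalent.*

*(a) The model is accessible.*

*(b) From every initial state, $\bar g(\hat\theta_t)\to0$ almost surely.*

*Under Condition 2.5, they are also equivalent to each of the following.*

*(c) From every initial state, $\bar g(\theta_t)\to0$ almost surely.*

*(d) There is $\delta>0$ and, for every initial state, a random time $T$ with finite moments of all orders, such that*

$$\beta_t=\alpha_t\quad\text{and}\quad\bar g(\theta_t)\le t^{-\delta}\qquad\text{for all }t\ge T.\tag{2.10}$$

*Proof.* Clearly (d) implies (c). Each of (b) and (c) implies (a), because (2.3) is a learning rate.

*(a) implies (b).* By (2.5), Lemma 2.13 and the Borel–Cantelli lemma, almost surely $G_k$ holds for all large $k$ and $\liminf_k\bar g(\theta_{s_k})=0$. Lemma 2.9(ii) gives $\liminf_k\bar g(\theta_{t_k})=0$. Lemma 2.9(i) then gives $\liminf_k(|R_k|+1/k)=0$.

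All scores are positive. So the minimising index tends to infinity and the minimal score tends to zero. By Lemma 2.9(i), $\hat\theta_t$ is bounded and $m(\hat\theta_t)\to0$. By Lemma 2.10, every limit point of $\hat\theta_t$ is a zero of $\bar g$.

*(a) implies (d).* Let $\Omega_k$ be the event that $G_l$ holds for all $l\ge k$ and that $\bar g(\theta_{s_i})<\epsilon_0/2$ for some $i\in[k,3k]$. By (2.5) and Lemma 2.13, $\mathbb P(\Omega_k^c)$ is negligible. On $\Omega_k$, for $k$ larger than a deterministic constant, Lemma 2.9 gives

$$\bar g(\theta_{t_{i+1}})\le2\kappa_i<\epsilon_0/2,\qquad|R_{i+1}|\le C\kappa_i^{1/2}+1/i\le1/\log(i+1).$$

Hence $s_{i+1}=t_{i+1}$, and the same argument applies to $i+1$. By induction, there is no burst after $t_{3k+1}$, and

$$\bar g(\theta_t)\le5\kappa_{l-1}\le t^{-1/(8q\ell)}\qquad\text{for }t\in[t_l,t_{l+1}],\ l>3k .$$

Let $T=t_{3k+1}$ for the first such $k$ for which $\Omega_k$ occurs. Then $\mathbb P(T>t_{3k+1})$ is negligible, so $T$ has all moments. ∎

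Since $|\nabla\bar g|^2\le2\Lambda\bar g$, statement (2.10) contains the conclusion $|\nabla\bar g(\theta_t)|\to0$, now with a polynomial rate.

**Corollary 2.15. Strong consistency.** *Suppose that $I(\theta)$ is nonsingular for all $\theta$ and that $\theta^*$ is the only zero of $\bar g$. With the feedback rate, $\theta_t\to\theta^*$ almost surely from every initial state, and (2.10) holds.*

*Proof.* The model is accessible by Proposition 2.12, and Condition 2.5 holds. Apply Theorem 2.14 and (2.2). ∎

### 2.5. Asymptotic normality and efficiency

Write $I=I(\theta^*)$ and $H^*(x)=H(x,\theta^*)$. Define

$$\bar\theta_t=\frac1t\int_0^t\theta_s\,ds,\qquad M_t=\int_0^tH^*(X_{s-})\,dN_s,\qquad\Sigma=I+\iint H^*\zeta\zeta^\top H^{*\top}\,\nu(dz)\,\pi(dx).$$

**Theorem 2.16. Central limit theorems.** *Let the model be accessible and let $\beta$ be the feedback rate. Suppose that $\theta^*$ is the only zero of $\bar g$, that $I$ is nonsingular, and that $|\nabla_\theta H|,|\nabla_\theta^2b|\le V$ for $\theta$ near $\theta^*$. Then, from every initial state and for every $p$,*

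$$\big\|\bar\theta_t-\theta^*-t^{-1}I^{-1}M_t\big\|_p\le C\big(t^{1/4-\gamma}+t^{\gamma/2-1}\big)=o(t^{-1/2}).\tag{2.11}$$

*Moreover, with convergence of all moments,*

$$\alpha_t^{-1/2}(\theta_t-\theta^*)\Rightarrow\mathcal N(0,S),\qquad\sqrt t\,(\bar\theta_t-\theta^*)\Rightarrow\mathcal N(0,I^{-1}\Sigma I^{-1}),$$

*where $IS+SI=\Sigma$. For filtered data, the two covariances are $\frac12\mathrm{Id}$ and $I^{-1}$.*

*Proof.* Put $e_t=\theta_t-\theta^*$ and $J(x)=H^*(x)\nabla_\theta b(x,\theta^*)$, so that $\int J\,d\pi=I$. Taylor's formula near $\theta^*$, and Condition 2.3 elsewhere, give

$$|H-H^*|\le CV|\theta-\theta^*|,\qquad|\nabla_\theta g-J(\theta-\theta^*)|\le CV^2|\theta-\theta^*|^2 .\tag{2.12}$$

Condition 2.5 holds, and $\bar g(\theta)\ge c|\theta-\theta^*|^2$ for all $\theta$. Use (2.10) on $\{T\le t\}$, and (2.4) with Hölder's inequality on $\{T>t\}$. We find $\eta\in(0,\gamma/2]$ such that

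$$\|e_t\|_p\le Ct^{-\eta}\qquad\text{for every }p\text{ and all }t\ge1.\tag{2.13}$$

*Step 1: the linear process.* Let

$$Z_t=\int_0^t\alpha_s\,e^{-I\int_s^t\alpha}\,dM_s,\qquad\text{so that}\quad dZ=-\alpha IZ\,dt+\alpha\,dM .$$

Since $\dot\alpha=o(\alpha^2)$, l'Hôpital's rule gives, for each $\lambda>0$,

$$\int_0^t\alpha_s^p\,e^{-\lambda\int_s^t\alpha}\,ds\sim\alpha_t^{p-1}/\lambda .\tag{2.14}$$

By Lemma 2.7(i), $\|Z_t\|_p\le C\alpha_t^{1/2}$.

*Step 2: linearisation.* Let $D=e-Z$ and $\eta'=\min(2\eta,\ \eta+1/4,\ \gamma-1/4)$. Consider the block $[u,u']=[j^2,(j+1)^2]$, with $h=\int_u^{u'}\alpha$.

The bursts contribute $\int(\beta-\alpha)H\,(dY-b\,ds)$ to the increments of $e$ on this block. This term vanishes on $\{T\le u\}$, and its $L^{2p}$ norm grows at most polynomially in $j$. Its $L^p$ norm is therefore negligible. By (2.1), (2.13) and Lemma 2.7(i), for $t\in[u,u']$,

$$\|e_t-e_u\|_p+\|Z_t-Z_u\|_p\le C\big(u^{1/2-\gamma-\eta}+u^{1/4-\gamma}\big)\le Cu^{-\eta'}.\tag{2.15}$$

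Up to the negligible term, $D_{u'}-(\mathrm{Id}-hI)D_u$ equals

$$\int_u^{u'}\alpha_s(H-H^*)\,dN_s-\int_u^{u'}\alpha_s\Big[(\nabla_\theta g-Je_s)+J(e_s-e_u)+(J-I)e_u-I(Z_s-Z_u)\Big]ds .$$

By (2.12), (2.13) and Lemma 2.7(i), the stochastic integral is $O(hu^{-\eta-1/4})$ in $L^p$. The term with $(J-I)e_u$ has the same bound, by Lemma 2.7(iii) and Hölder's inequality. The first term in the bracket contributes $O(hu^{-2\eta})$, and the other two are controlled by (2.15). If $\lambda$ is the least eigenvalue of $I$, then for large $j$

$$\|D_{(j+1)^2}\|_p\le(1-\lambda h)\|D_{j^2}\|_p+Chj^{-2\eta'}.$$

Since $jh\to\infty$, induction gives $\|D_{j^2}\|_p\le Cj^{-2\eta'}$. By (2.15), $\|D_t\|_p\le Ct^{-\eta'}$.

Thus (2.13) holds with $\min(\eta',\gamma/2)$ in place of $\eta$. As $\gamma-1/4>\gamma/2$, finitely many repetitions lead to $\eta=\gamma/2$. Then $\eta'=\gamma-1/4$, and

$$\|e_t-Z_t\|_p\le Ct^{1/4-\gamma}.\tag{2.16}$$

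*Step 3: averaging.* Integration by parts gives

$$I\int_0^tZ_s\,ds=M_t-Z_t/\alpha_t+\int_0^tZ_s\,d(1/\alpha_s).$$

The last two terms are $O(t^{\gamma/2})$ in $L^p$. With (2.16), this proves (2.11).

*Step 4: limit laws.* Both $Z_t/\sqrt{\alpha_t}$ and $M_t/\sqrt t$ have the form $\int_0^tW_t(s)\,dM_s$ with deterministic matrices $W_t(s)$. By (2.14), $\int|W_t|^2$ is bounded and $\int|W_t|^4\to0$. Also, $\int W_t\Sigma W_t^\top$ tends to $S$ in the first case, by (2.14) in an eigenbasis of $I$, and it equals $\Sigma$ in the second.

The predictable bracket is $\int W_t\Gamma(X_s)W_t^\top ds$, where $|\Gamma|\le CV^4$ and $\int\Gamma\,d\pi=\Sigma$. By (A.1), the product of an entry of $\Gamma(X_s)-\Sigma$ and an entry of $\Gamma(X_{s'})-\Sigma$ has expectation $O((1+|s-s'|)^{-2})$. So the squared $L^2$ distance between the bracket and $\int W_t\Sigma W_t^\top$ is at most $C\int|W_t|^4$. The expected sum of the fourth powers of the jumps has the same bound.

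The brackets thus converge in probability to a constant matrix, and Lyapunov's condition holds. The martingale central limit theorem (Liptser and Shiryaev, 1989, Chapter 5) gives convergence to the centred normal law with that covariance. Equations (2.16) and (2.11) transfer the limits to $\theta_t$ and $\bar\theta_t$. Boundedness in every $L^p$ gives convergence of moments. ∎

For filtered data, $M_t$ is the score of the continuously observed model. So (2.11) is the expansion that characterises efficient estimators under local asymptotic normality; see Gloter et al. (2018). For raw data, $\Sigma-I$ is nonnegative definite and measures the loss from not filtering.

**Remark 2.17.** If $\theta^*$ is the only stationary point of $\bar g$, Theorem 2.16 also holds for the deterministic rate $\beta=\alpha$, and accessibility need not be assumed. Indeed, Condition 2.5 then holds with $\epsilon_0=2C_1$. Lemma 2.9(i) and (iii), with $s_k=t_k$, together with (2.5), give (2.10) directly. The proof above is then unchanged.

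## 3. Performance of the estimator

### 3.1. Ornstein–Uhlenbeck-type process

Let $dX_t=-\theta^*X_t\,dt+\sigma\,dB_t+dL_t$ with $\theta^*>0$. Here $L$ is a compound Poisson process with intensity $\lambda$ and standard normal jumps. The conditions hold with $V=C(1+x^2)$, and $I=(\sigma^2+\lambda)/(2\theta^*\sigma^2)$. For raw data, $\Sigma=(1+\lambda/\sigma^2)I$.

By Theorem 2.16, filtering divides the asymptotic standard deviations of $\theta_t$ and $\bar\theta_t$ by $(1+\lambda/\sigma^2)^{1/2}$. For $\sigma=1$ and $\lambda=10$, this factor is about $3.3$. Bhudisaksang and Cartea (2021, Section 3.1) use a different learning rate and report the standard deviations $0.29$ and $0.09$, whose ratio is close to this value.

### 3.2. A multimodal objective function

Let $n=3$, $d=1$, $\theta^*=0$, $\sigma=\mathrm{Id}$, $\xi(x,z)=z$, $E=\{|z|\le1\}$ and

$$b(x,\theta)=-x+(\cos\theta,\ \sin\theta,\ \theta/4).$$

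We use filtered data. Let $\nu$ be any Lévy measure with $\int_{|z|>1}|z|^\epsilon\nu(dz)<\infty$ for some $\epsilon\in(0,1]$. This includes $\nu=0$ and all stable Lévy measures. We have

$$g(x,\theta)=\bar g(\theta)=1-\cos\theta+\theta^2/32,\qquad I(\theta)=17/16 .$$

The explicit solution of (1.1) gives an invariant law and $\sup_t\mathbb E|X_t|^\epsilon<\infty$. Its independent Gaussian component gives

$$\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\le C\min(1,e^{-t}|x-y|),\qquad t\ge1 .$$

Hence $\|P_t(x,\cdot)-\pi\|_{TV}\le C\min(1,(1+|x|)^\epsilon e^{-\epsilon t})$, and Conditions 2.1 to 2.4 hold with $V=C\log^4(e+|x|)$. With the feedback rate, therefore, $\theta_t\to0$ almost surely and $\sqrt t\,\bar\theta_t\Rightarrow\mathcal N(0,16/17)$.

**Proposition 3.1. Deterministic rates fail.** *In this model, $\mathbb P(\theta_t\to\theta^*)<1$ for every deterministic learning rate and every $\theta_0\ne\theta^*$.*

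*Proof.* We use the fact that convergence forces the noise condition of Kushner and Clark (1978), as in Wang et al. (1996). By (2.1) and Lévy's characterisation,

$$d\theta_t=-\beta_t\,\bar g'(\theta_t)\,dt+dU_t,\qquad U_t=\tfrac{\sqrt{17}}4\int_0^t\beta_s\,d\tilde B_s,$$

for a scalar $(\mathcal F_t)$-Brownian motion $\tilde B$. The claim is clear if $\beta=0$ almost everywhere. Otherwise, suppose that $\theta_t\to0$ almost surely, and put

$$O_u=\sup\Big\{|U_t-U_s|:\ u\le s\le t,\ \int_s^t\beta\le1\Big\}.$$

Then $O_u\le2\sup_{s\ge u}|\theta_s|+\sup_{s\ge u}|\bar g'(\theta_s)|\to0$ almost surely. Choose $u$ with $\mathbb P(O_u<1/3)>0$ and $\int_0^u\beta^2>0$.

The function $\bar g'$ has linear growth. By Girsanov's theorem, the law of $\theta_u$ is equivalent to a nondegenerate normal law, so $\mathbb P(\theta_u>5)>0$. Since $\beta$ is deterministic, $O_u$ is independent of $\mathcal F_u$. Thus $\{\theta_u>5,\ O_u<1/3\}$ has positive probability.

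On this event, convergence to zero requires an interval $[s,t]$ with $s\ge u$ on which $\theta$ moves from $5$ to $4$ while staying in $[4,5]$. On $[4,5]$ we have $\bar g'\le\sin4+5/16<-1/3$. Let $h=\int_s^t\beta$, and split $[s,t]$ into at most $h+1$ pieces on each of which $\int\beta\le1$. Then

$$-1=\theta_t-\theta_s\ge h/3-(h+1)/3=-1/3,$$

which is a contradiction. ∎

## 4. Conclusions and future research

Feedback in the learning rate strengthens the convergence of SGDCT from stationary points to the true parameter. One rule suffices for all accessible models. The time of the last burst has all moments under Condition 2.5, so the search costs nothing in asymptotic variance.

The results are asymptotic. The constant $p_0$ in Lemma 2.11 comes from a compactness argument and can be very small, so we make no claim about speed over short horizons. It would be useful to choose $Q$ to obtain explicit bounds on $T$. The test also relies on a correctly specified drift and on continuous observation. Misspecified models and discretely or partially observed processes are not covered.

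## Appendix A

### A.1. Proof of Lemma 2.7

(i) Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) states that, for predictable $F$ and $p\ge2$,

$$\mathbb E\sup_{u\le t\le u'}\Big|\int_u^t\!\!\int F\,d\tilde\mu\Big|^p\le C\,\mathbb E\Big(\int_u^{u'}\!\!\int|F|^2\,d\nu\,ds\Big)^{p/2}+C\,\mathbb E\int_u^{u'}\!\!\int|F|^p\,d\nu\,ds .$$

Apply it to the jump part, and apply the Burkholder–Davis–Gundy inequality to the Brownian part. The claim follows from Condition 2.3, Minkowski's inequality and $\||U_s|V(X_s)\|_p\le C\|U_s\|_{2p}$.

(ii) The gradient $\theta/\rho$ and the Hessian of $\rho$ have norm at most one. By Itô's formula and Conditions 2.3 and 2.4, the drift of $\rho(\theta_t)$ is at most $C(\bar\beta+\bar\beta^2)V(X_t)^4$. Its Brownian integrand is bounded by $\bar\beta V^2$, and its compensated jump integrand by $\bar\beta V|\zeta|$. The inequalities used in (i) give the stated bound up to the exit time of $\theta$ from any ball, uniformly in the radius. This excludes explosion of the unique local solution and proves the bound. Locally bounded rates are handled by stopping.

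(iii) Let $u\le s\le t$. Use the Markov property, and the Cauchy–Schwarz inequality for the measure $|P_{t-s}(X_s,\cdot)-\pi|$, to obtain

$$\big|\mathbb E[f(X_t,\vartheta)\mid\mathcal F_s]\big|\le\Big(\mathbb E[V(X_t)^8\mid\mathcal F_s]+\int V^8d\pi\Big)^{1/2}V(X_s)^{1/2}(1+t-s)^{-2}.$$

Therefore

$$\big\|\mathbb E[f(X_t,\vartheta)\mid\mathcal F_s]\big\|_p\le C(1+t-s)^{-2}.\tag{A.1}$$

We use a martingale decomposition as in Gordin (1969). Let $\chi_i$ be the integral of $\varphi_sf(X_s,\vartheta)$ over $[u+i-1,u+i]\cap[u,u']$, and let $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{u+i}]$. Then

$$\chi_i=\mathbb E_0\chi_i+\sum_{l=0}^{i-1}(\mathbb E_{i-l}-\mathbb E_{i-l-1})\chi_i,\qquad\|\mathbb E_{i-l}\chi_i\|_p\le C(1+l)^{-2}\quad(0\le l\le i).$$

For fixed $l$, the summands are martingale differences in $i$. By Burkholder's inequality, their sum has $L^p$ norm at most $C(1+l)^{-2}(u'-u)^{1/2}$. Sum over $l$, and add $\sum_i\|\mathbb E_0\chi_i\|_p\le C$. ∎

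### A.2. Continuity in the initial state and the learning rate

**Lemma A.1.** *Let the initial states $z_i$ converge to $z$. Let $\beta^i$ and $\beta$ be learning rates bounded by a common constant, with $\beta^i\to\beta$ in $dt\otimes d\mathbb P$-measure on $[0,L]$. Then the solutions $(X^i,\theta^i)$ converge to $(X,\theta)$ in probability, uniformly on $[0,L]$. In particular, for bounded deterministic $\beta$ and open $O$, the probability that $(X_L,\theta_L)\in O$ is lower semicontinuous in the initial state.*

*Proof.* Suppose first that $\nu(E^c)=0$. Let $\tau$ be the first time at which $(X,\theta)$ leaves a fixed ball or the two solutions are more than one apart. Before $\tau$, the coefficients are bounded and Lipschitz by Condition 2.1, the jump coefficients in the $L^2(\nu)$ sense. Doob's inequality and Gronwall's lemma give

$$\mathbb E\sup_{t\le\tau\wedge L}\big|(X^i_t,\theta^i_t)-(X_t,\theta_t)\big|^2\le C\Big(|z_i-z|^2+\mathbb E\int_0^L|\beta^i_s-\beta_s|^2ds\Big),$$

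where $C$ depends on the ball and on $L$. Let $i\to\infty$, and then enlarge the ball.

In general, $\mu$ has finitely many atoms in $[0,L]\times E^c$. At each of them, $X$ is transformed by a continuous map and $\theta$ does not move. Apply the preceding estimate, conditionally on the past, between successive atoms. The last statement follows from the portmanteau theorem. ∎
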